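# Tight bounds on the compactness of multi-linear representations relative to Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Roth and Samdani showed that a multi-linear representation (MLR) of a distribution can be exponentially more compact than a Bayesian network. Their separation concerns exact representation, and it disappears once a vanishing error is allowed.

We determine the gap that remains under approximation, for MLR with $t$ positive terms over $n$ Boolean variables, where $t$ ranges from a fixed polynomial in $n$ to $2^{n^{1/3}}$. At any fixed total variation error in $(0,1)$, the worst-case size of a Bayesian network on the same variables is $2^{n-\Theta(n/\log t)}$ if its conditional distributions are tables, and $2^{n-\Theta(n\log n/\log t)}$ if they are decision trees. We also give the tight dependence on the error as it tends to 1. For Kullback-Leibler divergence we find the leading constant: networks of size $2^{(1-\delta)n}$ lose $(\frac{\delta}{1-\delta}+o(1))\log t$ bits in the worst case when $t$ is superpolynomial.

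**Keywords** Multi-linear polynomials · Bayesian networks · Approximating probability distributions · Lower bounds

## 1 Introduction

The representation chosen for a probability distribution determines how much must be stored, how much must be learned, and how hard inference is. Bayesian networks (BN) (Pearl 1988) write a distribution as a product of conditional distributions. Roth and Samdani (2009) proposed to learn it instead as an explicit multi-linear polynomial, for which inference takes linear time. Their Theorem 1 states that such a multi-linear representation (MLR) can be exponentially more compact than a BN. This holds even with positive coefficients, the case that their algorithms learn.

A learned model is never exact, so a separation matters for learning only if it survives approximation. The example of Roth and Samdani does not, since it is close to the uniform distribution. Moreover, BN learners often store conditional distributions as decision trees (Boutilier et al. 1996; Chickering et al. 1997), so a dense graph need not mean a large model.

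In this paper, we prove separations that survive both approximation and decision trees, and we show that they are optimal for MLR with positive coefficients. For instance, for every fixed $\varepsilon<1$ there is an MLR with $n^3$ terms such that every BN within total variation distance $\varepsilon$ has a table with $2^{n-O(n/\log n)}$ rows. Since $2^n$ rows suffice for any distribution, the leading term of the exponent is the largest possible. We show that the second term also has the right order.

### 1.1 Related work

The closest earlier result is Theorem 1 of Roth and Samdani (2009). Later work on compactness has mostly compared classes of circuits (Martens and Medabalimi 2014; de Colnet and Mengel 2021). Leland and Choi (2025) give small decomposable circuits on $n$ variables whose deterministic decomposable approximations need size $2^{\Omega(\sqrt n)}$, at total variation error just below $1/16$. Mengel and Vinall-Smeeth (2026) separate DNF exponentially from deterministic decomposable circuits in the exact setting. Bounds of this kind apply to the circuit compiled from a BN, which can be exponentially larger than the BN. Our bounds apply to the network itself, whatever its treewidth. With enough hidden variables, every sum-product network, and so every positive MLR, has a small BN (Zhao et al. 2015).

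Sharan et al. (2018) show that a hidden Markov model with $t$ states can be predicted from its last $d$ outputs with average Kullback-Leibler error $(\log t)/d$. They also show that this is optimal up to a constant for such predictors. Our upper bound for tables uses the same chain-rule argument, which is also known as pinning or correlation rounding (Montanari 2008; Raghavendra and Tan 2012). Our upper bound for trees adds soft covering (Wyner 1975; Han and Verdú 1993; see Austin 2018 for its use on mixtures).

Our main contribution is the lower bounds, in which the network is free to choose its order and its parents. They place a random set, which is hard by counting, on many small windows of variables. For trees we borrow from Ajtai and Wigderson (1985) the idea of filling a pseudorandom window with pseudorandom bits while the other variables stay uniform. The form of our first theorem recalls the $2^{n-\Theta(n/\log n)}$ blow-up from CNF to DNF (Miltersen et al. 2005). We know of no earlier tight bound for approximating MLR by BN.

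## 2 Preliminaries

Let $X_1,\dots,X_n$ be Boolean variables, and write $[n]=\{1,\dots,n\}$. Logarithms, entropies and divergences are in base 2, and $\ln$ is the natural logarithm.

A *term* is a product of literals $x_i$ or $1-x_i$ on distinct variables. The instances that satisfy it form a *subcube*, and the variables it omits are *free* in that subcube. An MLR with $t$ terms is a distribution written as a linear combination of at most $t$ terms. It is *positive* if no coefficient is negative. A positive MLR is thus a mixture

$$P(x)=\sum_{z=1}^t\pi_zP_z(x),$$

where each $P_z$ is uniform on a subcube. We write $Z$ for the random index $z$. Given $Z=z$, the variables are independent, with $p_{z,i}=P_z(X_i=1)\in\{0,\frac12,1\}$.

A BN orders the variables and gives each a conditional distribution depending on earlier ones. In a *table network*, a variable with $d$ parents has a table with $2^d$ rows, and the size is the total number of rows. In a *tree network*, each variable has a decision tree that queries earlier variables and has a distribution on $\{0,1\}$ at each leaf. The size is then the total number of leaves. Every table network is a tree network of the same size. Except in Corollary 1, networks have no hidden variables.

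We measure error by the Kullback-Leibler divergence $\mathrm{KL}(P\|Q)$ or the total variation distance $\mathrm{TV}(P,Q)$. The *overlap* is

$$\mathrm{ov}(P,Q)=\sum_x\min\{P(x),Q(x)\}=1-\mathrm{TV}(P,Q).$$

We use three standard facts.

- **(F1)** $2\,\mathrm{TV}(P,Q)^2\le(\ln2)\,\mathrm{KL}(P\|Q)$ and $\mathrm{ov}(P,Q)\ge2^{-1-\mathrm{KL}(P\|Q)}$ (Tsybakov 2009, Sect. 2.4).
- **(F2)** If $\xi$ is binomial or hypergeometric with mean at least $\mu$, and $0<\theta<1$, then $\Pr(\xi\le(1-\theta)\mu)\le e^{-\theta^2\mu/2}$ (Hoeffding 1963).
- **(F3)** Open affine halfspaces cut out at most $(N+1)^{D+1}$ subsets of any $N$ points in $\mathbb R^D$. This follows from Sauer (1972), since their VC dimension is $D+1$.

Our random choices rely on the following form of the Chernoff bound.

**Lemma 1** *Let $\xi_1,\dots,\xi_N$ be independent, and let $\mathcal F$ be a finite family of functions with values in $[0,1]$. With probability at least $0.9$, every $f\in\mathcal F$ satisfies*

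$$\sum_jf(\xi_j)\le2\sum_j\mathbb Ef(\xi_j)+\ln(10|\mathcal F|).$$

*Proof* Since $e^u\le1+2u$ on $[0,1]$, we have $\mathbb E\exp(\sum_jf(\xi_j))\le\exp(2\sum_j\mathbb Ef(\xi_j))$. Apply Markov's inequality and a union bound. □

A *random set of density $\rho$* contains each point of $\{0,1\}^w$ independently with probability $\rho$. For such a set $\mathcal C$, the conclusion of Lemma 1 reads

$$\sum_{y\in\mathcal C}f(y)\le2\rho\sum_{y\in\{0,1\}^w}f(y)+\ln(10|\mathcal F|).\tag{1}$$

If $\rho2^w\ge40$, Chebyshev's inequality also gives, with probability at least $0.9$,

$$\rho2^{w-1}\le|\mathcal C|\le\rho2^{w+1}.\tag{2}$$

## 3 Representational issues: compactness under approximation

This section poses two questions and states the answers. How large must a BN be to approximate a small MLR? And do the answers depend on the absence of hidden variables? The proofs are in Sects. 4 and 5.

### 3.1 Compactness

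Roth and Samdani use the distribution $G(x)=\sum_ix_i/(n2^{n-1})$. Under the uniform distribution $U$, the ratio $G/U$ has mean 1 and variance $1/n$. Hence $\mathrm{TV}(G,U)\le1/(2\sqrt n)$, and a network with no edges approximates $G$ well.

To describe the worst case, let $B_{\rm tab}(n,t,\varepsilon)$ be the least $s$ such that every positive MLR with $t$ terms is within total variation distance $\varepsilon$ of a table network of size at most $s$. Define $B_{\rm tree}(n,t,\varepsilon)$ likewise for tree networks. Throughout the paper,

$$\lambda=\log\frac1{1-\varepsilon},\qquad t\le2^{n^{1/3}},$$

and $n$ is sufficiently large in terms of the parameters described as fixed. We take $c=1/3000$ and $C=2000$; these constants are not optimized.

**Theorem 1** *Fix $\varepsilon_0\in(0,1)$. If $t\ge n^3$ and $\varepsilon_0\le\varepsilon\le1-t^{-c}$, then*

$$B_{\rm tab}(n,t,\varepsilon)=2^{\,n-\Theta(n\lambda/\log t)}.$$

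**Theorem 2** *Fix $\varepsilon_0\in(0,1)$. If $t\ge n^C$ and $\varepsilon_0\le\varepsilon\le1-t^{-c}$, then*

$$B_{\rm tree}(n,t,\varepsilon)=2^{\,n-\Theta(n(\lambda+\log n)/\log t)}.$$

*The lower bound is attained by an MLR whose terms have at most $\log t$ literals.*

The implied constants depend only on $\varepsilon_0$. At constant error, decision trees therefore multiply the saving in the exponent by $\Theta(\log n)$. Even so, for every $\delta>0$ some MLR of polynomial size needs tree networks of size $2^{(1-\delta)n}$.

For log-likelihood we obtain the leading constant, and it is the same for tables and trees. Let $E_{\rm tab}(n,t,\delta)=\sup_P\inf_Q\mathrm{KL}(P\|Q)$, where $P$ ranges over positive MLR with $t$ terms and $Q$ over table networks of size at most $2^{(1-\delta)n}$. Define $E_{\rm tree}$ likewise.

**Theorem 3** *Fix $\delta,\gamma\in(0,1)$. There is a constant $C'$ such that, if $t\ge n^{C'}$, then*

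$$(1-\gamma)\frac{\delta}{1-\delta}\log t\le E_{\rm tree}(n,t,\delta)\le E_{\rm tab}(n,t,\delta)\le(1+\gamma)\frac{\delta}{1-\delta}\log t.$$

### 3.2 Hidden variables

Some limit on hidden variables is necessary. With $\lceil\log t\rceil$ hidden Boolean variables encoding $Z$, every positive MLR has an exact network of size $O(nt)$. A small constant fraction of that number does not suffice.

**Corollary 1** *Let $0<\delta<1$ and $t\ge n^{C/\delta}$. There is a positive MLR $P$ with $t$ terms that has the following property. If $Q$ is the marginal on $X_1,\dots,X_n$ of a tree network of size at most $2^{(1-\delta)n}$ with at most $c\delta\log t$ hidden Boolean variables, then $\mathrm{TV}(P,Q)\ge1-t^{-c\delta}$.*

## 4 Upper bounds

Let $P$ be a positive MLR with $t$ terms. Both of our networks represent the marginal of $P$ on a set $S$ exactly, and approximate the conditional distribution of $Y=X_{[n]\setminus S}$.

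**Lemma 2** *Let $1\le d<n$ and $\Delta=\frac{n-d}{d}\log t$. There is a set $S$ of size $d$ such that the distribution $Q(x)=P(x_S)\prod_{i\notin S}P(x_i\mid x_S)$ satisfies*

$$\mathrm{KL}(P\|Q)+I(Z;Y\mid X_S)\le\Delta.\tag{3}$$

*Moreover, if $X_S$ is drawn from $P$ and $Z,Z'$ are drawn independently from the posterior of $Z$ given $X_S$, then*

$$\sum_{i\notin S}\Pr(p_{Z,i}\ne p_{Z',i})\le3\Delta.\tag{4}$$

*Proof* Build $S$ greedily, each time adding an index $i\notin S$ that maximizes $I(Z;X_i\mid X_S)$. The $d$ gains sum to $I(Z;X_S)\le\log t$. For $i\notin S$, the quantity $I(Z;X_i\mid X_S)=H(X_i\mid X_S)-H(X_i\mid Z)$ cannot increase as $S$ grows. At the end it is therefore at most each of the $d$ gains, and

$$\sum_{i\notin S}I(Z;X_i\mid X_S)\le\Delta.$$

This sum equals the left side of (3), because

$$\mathrm{KL}(P\|Q)=\sum_{i\notin S}H(X_i\mid X_S)-H(Y\mid X_S),\qquad I(Z;Y\mid X_S)=H(Y\mid X_S)-\sum_{i\notin S}H(X_i\mid Z).$$

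Distinct values of $p_{z,i}$ differ by at least $1/2$. By (F1),

$$\Pr(p_{Z,i}\ne p_{Z',i})\le4\,\mathbb E(p_{Z,i}-p_{Z',i})^2=8\,\mathbb E\,\mathrm{Var}(p_{Z,i}\mid X_S)\le(4\ln2)\,I(Z;X_i\mid X_S).$$

Summing over $i\notin S$ gives (4). □

### 4.1 Tables

The distribution $Q$ of Lemma 2 is a table network of size at most $n2^d$.

*Proof of the upper bound in Theorem 3* Take $d=\lfloor(1-\delta)n-\log n\rfloor$. Then $n2^d\le2^{(1-\delta)n}$, and (3) gives $\mathrm{KL}(P\|Q)\le(\frac\delta{1-\delta}+o(1))\log t$. □

*Proof of the upper bound in Theorem 1* Given $X_S$, the distribution $P$ generates all of $Y$ from one posterior sample $Z$. The distribution $Q$ generates each $X_i$ from its own independent posterior sample $Z_i'$. The two outcomes can be coupled to agree whenever $p_{Z,i}=p_{Z_i',i}$ for all $i\notin S$. So $\mathrm{TV}(P,Q)\le3\Delta$ by (4).

Take $n-d=\lfloor\lambda n/(16\log t)\rfloor$. Then $d\ge n/2$ and $\Delta\le\lambda/8$. If $\varepsilon\le3/4$, convexity gives $\lambda\le8\varepsilon/3$, so $3\Delta\le\varepsilon$. Otherwise $\lambda>2$, and (3) and (F1) give

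$$\mathrm{ov}(P,Q)\ge2^{-1-\lambda/8}\ge2^{-\lambda}=1-\varepsilon.$$

The size is at most $2n\cdot2^{n-\lambda n/(16\log t)}$. The factor $2n$ is absorbed because $n/\log t\ge n^{2/3}$. □

### 4.2 Decision trees

After reading $X_S$, a tree can choose which other variables to read. We exploit this by replacing each posterior with a small sample from it.

*Proof of the upper bound in Theorem 2* By Sect. 4.1, it is enough to achieve error $\varepsilon_0$ with size $2^{n-\Omega(n\log n/\log t)}$, and then use the smaller of the two networks. Apply Lemma 2 with

$$n-d=\left\lfloor\frac{\varepsilon_0n\log n}{32\log t}\right\rfloor,$$

so that $d\ge n/2$ and $\Delta\le(\varepsilon_0/16)\log n$. Put $M=\lceil\sqrt n\rceil$ and $K=n^{1/4}$. For each value $u$ of $X_S$ with positive probability, draw $Z_1,\dots,Z_M$ independently from the posterior given $u$. Let $R_u(y)=\frac1M\sum_jP_{Z_j}(y)$.

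Consider the ratio $\Lambda=P_z(y)/P(y\mid u)$. Under the joint law of $(X_S,Z,Y)$ we have $\mathbb E\log\Lambda\le\Delta$ by (3), and $\mathbb E(1/\Lambda)\le1$. Since $\max\{\log\Lambda,0\}\le\log\Lambda+1/\Lambda$,

$$\Pr(\Lambda>K)\le\frac{\Delta+1}{\log K}\le\frac{\varepsilon_0}4+o(1).$$

Split each $P_z(y)$ into the part where $\Lambda\le K$ and the part where $\Lambda>K$. For fixed $u$ and $y$, the sample average of the first part has variance at most $KP(y\mid u)^2/M$. The second part has expected total mass $\Pr(\Lambda>K)$. Averaging over $u$ and the samples gives

$$\mathbb E\,\mathrm{TV}\big(R_u,P(\cdot\mid u)\big)\le\tfrac12\sqrt{K/M}+\Pr(\Lambda>K)\le\frac{\varepsilon_0}4+o(1).$$

Let $T_u$ be the set of $i\notin S$ for which $p_{Z_1,i},\dots,p_{Z_M,i}$ are not all equal. By (4), $\mathbb E|T_u|\le3M\Delta$. Thus $|T_u|>(n-d)/2$ has probability at most $6M(\log t)/d=o(1)$. When this happens, replace $R_u$ by the uniform distribution and $T_u$ by the empty set. Some choice of the samples then puts $Q(u,y)=P(u)R_u(y)$ within distance $\varepsilon_0$ of $P$.

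Order the variables with $S$ first, and use full tables on $S$. Under $R_u$, each variable outside $T_u$ is independent of all the others. So the tree for $i\notin S$ need only read $u$ and then the earlier variables of $T_u$. The total size is at most $n2^{d+(n-d)/2}=2^{n-\Omega(n\log n/\log t)}$. □

## 5 Lower bounds

A *window* is an injective map $W:[w]\to[n]$. To *write* $y\in\{0,1\}^w$ on $W$ means to set $x_{W(j)}=y_j$ for all $j$. Both constructions choose a window from a short list and write on it a member of a set $\mathcal C\subseteq\{0,1\}^w$, with $w=\Theta(\log t)$.

A network of size near $2^n$ has far more parameters than the MLR, so counting cannot be applied to it directly. On a typical window, however, the relevant part of the network has far fewer parameters than $\mathcal C$ has points.

### 5.1 Tables

Counting over all $n$ tables would cost a logarithmic factor in the saving. We therefore count only over the last $k$ variables of a window, and show separately that the other tables cannot make up for their errors. Let $t\ge n^3$, let $k$ be an integer, and set

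$$w=\left\lfloor\tfrac12\log(t/n^2)\right\rfloor,\qquad1\le k\le w/200,\qquad m=\lceil32kn/w\rceil,\qquad r=n^22^w.$$

Then $w\ge\frac16\log t-1$, $r2^w\le t$, and $m+2w<n/3$.

We first choose $\mathcal C$. A *predictor* is a function on $\{0,1\}^w$ of the form

$$q(y)=\prod_{j=1}^kq_j(y_{i_j}\mid y_{V_j}).$$

Here $i_1,\dots,i_k$ are distinct, each $q_j$ is a conditional distribution, $V_j\subseteq[w]\setminus\{i_j,\dots,i_k\}$, and $|V_j|\le w-4k$. Summing out $y_{i_k},\dots,y_{i_1}$ in that order shows that $q$ has average $2^{-k}$ over $\{0,1\}^w$.

For $I\subseteq[w]$, call $y\in\mathcal C$ *$I$-isolated* if no other member of $\mathcal C$ agrees with $y$ outside $I$. Let $\beta(I)$ be the fraction of $\mathcal C$ that is not $I$-isolated.

**Lemma 3** *There is a nonempty $\mathcal C\subseteq\{0,1\}^w$ such that every predictor has average at most $20\cdot2^{-k}$ over $\mathcal C$, and $\beta(I)$ has average at most $20\cdot2^{-k}$ over the sets $I$ of size $k$.*

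*Proof* Let $\mathcal C$ be a random set of density $\rho=4^{-k}$. Round every entry of every $q_j$ up to a multiple of $4^{-k}$. The product stays in $[0,1]$ and grows by at most $k4^{-k}\le2^{-k}$.

Each rounded factor is specified by $i_j$, $V_j$, and at most $2^{w-4k+1}$ entries with $4^k+1\le e^{2k}$ possible values each. So the family $\mathcal F$ of rounded predictors satisfies

$$\ln(10|\mathcal F|)\le2kw+4k^22^{w-4k}\le5k^22^{w-4k}.$$

When (1) and (2) hold, every predictor therefore has average over $\mathcal C$ at most

$$8\cdot2^{-k}+10k^24^{-k}\le20\cdot2^{-k}.$$

The number of points of $\mathcal C$ that are not $I$-isolated, averaged over $I$, has expectation at most $2^w\rho\cdot2^k\rho=\rho2^{w-k}$. With probability at least $0.9$ it is at most $10\rho2^{w-k}$, and (2) then gives the second claim. All three events hold together with probability at least $0.7$. □

Next we choose the windows. A *layout* consists of an ordered list $L$ of $m$ distinct variables and, for each $i\in L$, a set $N_i$ of $m$ variables outside $L$. A window $W$ is *good* for the layout if

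- its image contains at least $k$ variables of $L$, and
- for each $i\in L$ in its image, the image contains at least $4k$ variables of $N_i$.

In that case the last $k$ variables of $L$ in the image are called *critical*, and $I(W)\subseteq[w]$ is their preimage. The *loss* of $W$ is $\beta(I(W))$ if $W$ is good, and 1 otherwise.

**Lemma 4** *There are windows $W_1,\dots,W_r$ whose average loss is at most $61\cdot2^{-k}$ for every layout.*

*Proof* Fix a layout and let $W$ be uniformly random. The number of variables of $L$ in its image has mean $wm/n\in[32k,33k]$. Given that $i\in L$ is in the image, the number of variables of $N_i$ in the image is hypergeometric with mean $(w-1)m/(n-1)\ge16k$. By (F2) and a union bound over $i$,

$$\Pr(W\text{ is not good})\le e^{-4k}+33k\,e^{-2k}\le10\cdot2^{-k}.$$

Goodness depends only on the image. Given a good image, $I(W)$ is a uniformly random set of size $k$. So the expected loss is at most $30\cdot2^{-k}$ by Lemma 3.

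There are at most $(n2^n)^m\le e^{n^2}/10$ layouts. Lemma 1, applied to $r$ independent windows, gives average loss at most $60\cdot2^{-k}+n^2/r\le61\cdot2^{-k}$ for all layouts at once. □

Finally, choose $v^1,\dots,v^r\in\{0,1\}^n$ with pairwise Hamming distances greater than $n/3$. Random strings have this property with high probability by (F2), since $r\le2^{n^{1/3}}$. Let $x(z,y)$ be obtained from $v^z$ by writing $y$ on $W_z$. Points with different $z$ differ in more than $n/3-2w>m$ places.

Let $P$ be uniform on the points $x(z,y)$ with $z\in[r]$ and $y\in\mathcal C$. There are at most $t$ of them, so $P$ is a positive MLR with $t$ terms.

**Lemma 5** *If every variable of a table network $Q$ has at most $n-2m$ parents, then $\mathrm{ov}(P,Q)\le64\cdot2^{-k/2}$.*

*Proof* Let $L$ list the last $m$ variables in the order of the network. Each $i\in L$ has at least $m$ non-parents outside $L$; let $N_i$ consist of $m$ of them. For this layout, let $\Gamma$ be the set of points $x(z,y)$ such that $W_z$ is good and $y\in\mathcal C$ is $I(W_z)$-isolated. Lemma 4 gives $P(\Gamma)\ge1-61\cdot2^{-k}$.

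For $x=x(z,y)$ with $W_z$ good, write $Q(x)=q_z(y)g(x)$. Here $q_z(y)$ is the product of the conditional probabilities of the critical variables of $W_z$, and $g(x)$ is the product of the other conditional probabilities. The values outside the window are fixed by $z$, and each critical variable has at least $4k$ non-parents in the window. Hence $q_z$ is a predictor, and Lemma 3 gives

$$\sum_{x=x(z,y)\in\Gamma}P(x)q_z(y)\le20\cdot2^{-k}.\tag{5}$$

We claim that

$$\sum_{x\in\Gamma}g(x)\le1.\tag{6}$$

To see this, sample the variables in order from $Q$, with one exception. On reaching $i\in L$, check whether the values so far agree with some $x(z,y)\in\Gamma$ such that $i$ is critical for $W_z$. If so, copy the value of $X_i$ from that point.

Such a point is unique. The values outside $L$ are already known, and they determine $z$. All non-critical variables of $W_z$ precede $i$, so $y$ is known outside $I(W_z)$, and isolation determines the rest of $y$.

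Along a run that produces $x=x(z,y)\in\Gamma$, the exception applies exactly at the critical variables of $W_z$. So the procedure outputs $x$ with probability $g(x)$, which proves (6).

By (5), (6) and the Cauchy-Schwarz inequality,

$$\mathrm{ov}(P,Q)\le61\cdot2^{-k}+\sum_{x\in\Gamma}\sqrt{P(x)Q(x)}\le61\cdot2^{-k}+\sqrt{20\cdot2^{-k}}\le64\cdot2^{-k/2}.\qquad\square$$

*Proof of the lower bound in Theorem 1* Take $k=\lceil2\lambda\rceil+13$. Since $\lambda\le c\log t$, we have $k\le w/200$ for large $n$. The bound of Lemma 5 is then less than $2^{-\lambda}=1-\varepsilon$. So every table network within distance $\varepsilon$ of $P$ has a variable with more than $n-2m$ parents. Its size exceeds $2^{n-2m}$, and $m=O(n\lambda/\log t)$. □

### 5.2 Decision trees

The distribution of Sect. 5.1 has small support, so it is easy for trees. We now leave the variables outside the window uniform, which hides the window from the network.

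The argument applies to a larger class of models. A *factor of size $s$* is a nonnegative function that is constant on each cell of a partition of $\{0,1\}^n$ into at most $s$ subcubes. A tree network of size $s$ is a product of $n$ factors of size $2s$, obtained by splitting each leaf on the variable it predicts. Products of factors also include Markov networks.

**Lemma 6** *Fix $0<\theta\le1/10$ and put $a=\theta^2/8$. Let $0<\delta<1$, let $w\le n$ be an integer, and suppose that $h=\delta w$ satisfies $2^{ah}\ge n$. There is a positive MLR $P$ with at most $2^{w-(1-5\theta)h}$ terms, each with $w$ literals, that has the following property. If a distribution $Q$ is a product of at most $2^{ah}$ factors of size $2^{(1-\delta)n+1}$, then for every $\sigma>0$,*

$$\Pr_{x\sim P}\big(Q(x)>\sigma2^{-n}\big)\le\frac4\sigma+2^{-ah}.\tag{7}$$

*Proof* Put

$$J=\lfloor2^{ah}\rfloor,\qquad b=(1-2\theta)h,\qquad D=\lfloor2^{w-b}\rfloor,\qquad\rho=2^{-(1-3\theta)h},\qquad r=\lceil2^{\theta h}\rceil.$$

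Note that $\theta\ge80a$, and that $h$ is large because $n$ is.

*The windows.* Call $V\subseteq[n]$ *large* if $|V|\ge(1-\theta)\delta n$. By (F2), a random window contains fewer than $b$ variables of a given large set with probability at most $e^{-\theta^2(1-\theta)h/2}\le2^{-4ah}$. Apply Lemma 1 to the at most $2^n$ large sets. We obtain windows $W_1,\dots,W_r$ such that, for every large $V$, the fraction of them containing fewer than $b$ variables of $V$ is at most

$$2\cdot2^{-4ah}+n/r\le3\cdot2^{-4ah}.\tag{8}$$

*The set $\mathcal C$.* A *test* is a subset of $\{0,1\}^w$ described by a threshold $\tau>0$ and $J$ lists. Each list consists of disjoint subcubes with at least $b$ free variables each, and each subcube carries a nonnegative value. A point belongs to the test if some list does not cover it, or if all lists cover it and the product of its $J$ values exceeds $\tau$.

A list has at most $D$ subcubes, so the subcubes can be chosen in at most $(3^w+1)^{JD}$ ways. Fix such a choice. Zero values can be replaced by sufficiently small positive ones without changing the test. After taking logarithms, the product condition is a halfspace condition on the vector in $\{0,1\}^{JD}$ that records which subcubes contain the point. By (F3), the number of tests is at most

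$$(3^w+1)^{JD}(2^w+1)^{JD+1}\le e^{4wJD}.$$

Choose a set $\mathcal C$ of density $\rho$ satisfying (2), and satisfying (1) for the indicators of all tests. Every test $T$ then has

$$\frac{|\mathcal C\cap T|}{|\mathcal C|}\le4\frac{|T|}{2^w}+10wJ2^{-\theta h}\le4\frac{|T|}{2^w}+10\cdot2^{-3ah},\tag{9}$$

where the last step uses $w\le n\le2^{ah}$.

*The distribution.* To sample from $P$, choose $z\in[r]$ and $y\in\mathcal C$ uniformly, write $y$ on $W_z$, and choose the other variables uniformly. This is a positive MLR whose terms have $w$ literals. Their number is at most

$$r|\mathcal C|\le4\cdot2^{w-(1-4\theta)h}\le2^{w-(1-5\theta)h}.$$

*The bound.* Let $Q$ be as in the statement, padded with constant factors to have exactly $J$ factors. Call a pair $(x,z)$ *exceptional* if, for some factor, the cell containing $x$ has fewer than $b$ free variables in $W_z$.

Suppose first that $x$ and $z$ are independent and uniform. In one factor, the cells whose set of free variables is not large have total probability at most

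$$2^{(1-\delta)n+1}\cdot2^{(1-\theta)\delta n-n}=2^{1-\theta\delta n}\le2\cdot2^{-4ah}.$$

For the other cells we use (8). Summing over the factors, $(x,z)$ is exceptional with probability at most $5\cdot2^{-3ah}$. Also, $Q(x)>\sigma2^{-n}$ has probability at most $1/\sigma$, because $Q$ sums to 1.

Now fix $z$ and the values outside $W_z$. The cells of each factor restrict to disjoint subcubes of $\{0,1\}^w$. Listing those with at least $b$ free variables shows that

$$\{y:\ (x,z)\text{ is exceptional or }Q(x)>\sigma2^{-n}\}$$

is a test, where $x$ has $y$ written on $W_z$. Apply (9), and average over $z$ and the outside values. This gives

$$\Pr_{x\sim P}\big(Q(x)>\sigma2^{-n}\big)\le4\left(\frac1\sigma+5\cdot2^{-3ah}\right)+10\cdot2^{-3ah}\le\frac4\sigma+2^{-ah}.\qquad\square$$

Each term of $P$ covers $2^{n-w}$ points, so

$$|\mathrm{supp}\,P|\le2^{n-(1-5\theta)h}.\tag{10}$$

Take $\theta=1/10$, so that $a=1/800$, and take $\sigma=2^{h/4}$. Split the support according to whether $Q(x)>\sigma2^{-n}$. Then (7) and (10) give

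$$\mathrm{ov}(P,Q)\le\frac4\sigma+2^{-h/800}+\sigma2^{-h/2}\le2^{1-h/800}.\tag{11}$$

*Proof of the lower bound in Theorem 2* Let $w=\lfloor\log t\rfloor$, $h=800(\lambda+\log n+2)$ and $\delta=h/w$. The conditions $\lambda\le c\log t$ and $t\ge n^C$ ensure that $\delta<1$. Lemma 6 gives a positive MLR $P$ with $t$ terms of $w$ literals each. By (11), every tree network of size at most $2^{(1-\delta)n}$ has overlap less than $2^{-\lambda}$ with $P$. Finally, $\delta n=O(n(\lambda+\log n)/\log t)$. □

*Proof of Corollary 1* Apply Lemma 6 with $\theta=1/10$ and $w=\lfloor\log t\rfloor$. Since $t\ge n^{C/\delta}$, we have $2^{h/800}\ge2n$. Let the network have $\ell\le c\delta\log t\le n$ hidden variables.

For each assignment $u$ to them with positive probability, $Q(x\mid u)$ is a product of $n+\ell$ factors of size $2^{(1-\delta)n+1}$. The normalizing constant is absorbed into one factor. Since $Q(x)\le\sum_uQ(x\mid u)$, inequality (11) gives

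$$\mathrm{ov}(P,Q)\le\sum_u\mathrm{ov}\big(P,Q(\cdot\mid u)\big)\le2^{\ell+1-h/800}\le t^{-c\delta}.\qquad\square$$

### 5.3 Log-likelihood

The sharp constant comes from taking $\theta$ small in Lemma 6.

*Proof of the lower bound in Theorem 3* Choose $\theta\le1/10$ so small that $\delta'=(1-5\theta)\delta$ satisfies

$$\frac{\delta'}{1-\delta'}\ge\left(1-\frac\gamma2\right)\frac\delta{1-\delta}.$$

Let $w=\lfloor(\log t)/(1-\delta')\rfloor$. Then $w\le n$, and $2^{ah}\ge n$ if $C'$ is large enough. Lemma 6 gives a positive MLR $P$ with at most $2^{(1-\delta')w}\le t$ terms. By (10), $H(P)\le n-\delta'w$.

Let $Q$ be a tree network of size at most $2^{(1-\delta)n}$. Since $\log(2^nQ(x))\le n$, inequality (7) gives

$$\mathbb E_{x\sim P}\log(2^nQ(x))\le\int_0^n\big(4\cdot2^{-u}+2^{-ah}\big)\,du\le\frac4{\ln2}+1<7.$$

Therefore

$$\mathrm{KL}(P\|Q)=n-H(P)-\mathbb E_{x\sim P}\log(2^nQ(x))\ge\delta'w-7\ge\frac{\delta'}{1-\delta'}\log t-8.$$

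For large $n$ this is at least $(1-\gamma)\frac\delta{1-\delta}\log t$. □

## 6 Conclusion

We have shown that the compactness advantage of MLR over BN persists when the network may have error close to 1, may use decision trees, and may have a limited number of hidden variables. For positive MLR and fully observed networks, the total variation bounds are tight up to the constant in the second term of the exponent. The log-likelihood bound is tight in its leading constant.

The lower bounds hold for general MLR as well, but the upper bounds use positivity, and we do not know whether negative coefficients allow a larger gap. Our hard distributions are obtained by random choice. Explicit constructions remain open, as does the exact behavior when the error tends to 0 or the number of terms is close to $n$.
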